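\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dnn}{\mathtt{DNN}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}

\title{Deep Ridgelet Transform without Irreducibility:\\
Sensitivity Characterizes Universality of Formal Deep Networks}
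\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of hidden maps in a locally compact group make a formal deep network universal on the whole space $L^2(X)$. The condition, called sensitivity, is geometric and applies to semigroups as well as groups. Under it the deep ridgelet transform reconstructs every function exactly, with no irreducibility or admissibility assumption. When the set is open, the subnetworks can be chosen to form an orthonormal basis, so the ridgelet transform is the only solution of the DNN equation. In particular, we classify the second countable locally compact groups that have a frame, or an orthonormal basis, of translates.
\end{abstract}

\section{Introduction}
To understand the parameters of a deep neural network (DNN), one would like to know every solution $\gamma$ of the \emph{DNN equation}
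\begin{align}
\dnn[\gamma]=f
\end{align}
for a given target $f$. \citet{Sonoda2023} studied this equation for the \emph{formal deep network}, a weighted superposition of subnetworks $\psi\circ g$ whose hidden map $g$ runs over a locally compact group $G$ acting on the data domain $X$. They showed that the \emph{deep ridgelet transform} $R_\psi[f](g)=\iprod{f,\psi\circ g}$ is a solution up to a constant, provided that $f$ and $\psi$ lie in one irreducible subspace of $L^2(X)$ and $\psi$ is admissible. They also raised the problem of treating semigroups. The later extension to joint-equivariant machines \citep{Sonoda2025} again requires a group and irreducibility. The latter is a serious restriction. For rigid motions of $\RR^d$, the invariant subspaces correspond to radial sets of frequencies, and none of them is irreducible.

For reducible representations, the problem has been investigated in harmonic analysis. \citet{Fuhr2002} proved that a nondiscrete group with type~I regular representation has a reconstruction formula on all of $L^2(G)$, with respect to Haar measure, if and only if it is not unimodular. \citet{FuhrOussa2022} replaced Haar measure by a countable set and asked which groups have a \emph{frame of translates}. They excluded the nondiscrete groups with a compact invariant neighborhood (IN groups), and gave positive answers for classes such as the nonnilpotent exponential Lie groups.

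The closest work to ours is that of \citet{Oussa2026}. His storage and retrieval method produces orbit frames with bounds $(1\pm\eps)^2$ under a mixing and expansion hypothesis, without irreducibility or square integrability. These frames are not shown to be tight, so the ridgelet transform is only known to solve the equation approximately. Orthonormal bases in an orbit have been obtained from special algebraic structure, for example for irreducible representations of nilpotent groups \citep{GR2018,Oussa2024}.

In this study, we let the hidden maps range over an arbitrary Borel set $S\subset G$ and give a \emph{necessary and sufficient} condition for universality on $L^2(X)$ (Theorem~\ref{thm:main}). Under this condition the reconstruction is \emph{exact}, on every invariant subspace and for a generic output layer. When $S$ is open, we further obtain an \emph{orthonormal basis} of subnetworks. This settles the classification problem of F\"uhr and Oussa (Corollary~\ref{cor:group}). It also improves the frame bounds in Oussa's general theorem to $\eps=0$ (Theorem~\ref{thm:parseval}), and gives orthonormal bases in his three main applications (Corollary~\ref{cor:irrep}). The method extends to a semigroup of non-invertible ReLU networks (Corollary~\ref{cor:relu}). We borrow the storage and retrieval step from Oussa. What we add are the criterion and two procedures that remove the error left by that step.

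\section{Technical Backgrounds}
We fix the setting and recall the notions of mixing, frames, and IN groups.

\paragraph{Notation.}
Hilbert spaces are nonzero and separable, over $\FF=\RR$ or $\CC$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $P_F$ for the orthogonal projection onto $F$. A property is \emph{generic} if it holds on a dense $G_\delta$ set. Throughout, $G$ is a second countable locally compact group with identity $e$, and $|E|$ is the right Haar measure of $E\subset G$. Null sets are preserved by inversion and by translations on either side.

\subsection{Koopman Operator and Mixing}
As in \citet{Sonoda2023}, $X$ is a homogeneous $G$-space with origin $o$, and $\dd x$ is the image of left Haar measure under $g\mapsto g(o)$. The stabilizer of $o$ is taken to be compact, which is the condition for $\dd x$ to be finite on compact sets. The \emph{Koopman operators} $K_g\psi:=\psi\circ g$ are unitary on $L^2(X)$, depend strongly continuously on $g$, and satisfy
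\begin{align}
K_gK_h=K_{hg}.
\end{align}
By a \emph{representation} we mean any family of operators on a Hilbert space with these three properties. An ordinary unitary representation $\pi$ gives one through $K_g=\pi(g^{-1})$.

A representation is \emph{mixing} if all functions $g\mapsto\iprod{K_g\psi,\phi}$ vanish at infinity. The Koopman representation is mixing, since for $\psi,\phi\in C_c(X)$ these functions have compact support. So are its restrictions to closed invariant subspaces and to the real space $L^2(X;\RR)$.

\subsection{Frames}
A countable family $(y_k)$ in $\calH$ is a \emph{frame} if $a\|f\|^2\le\sum_k|\iprod{f,y_k}|^2\le b\|f\|^2$ for all $f$, with constants $0<a\le b<\infty$. It is a \emph{Parseval frame} if $a=b=1$. In that case $f=\sum_k\iprod{f,y_k}y_k$, with unconditional convergence.

\subsection{IN Groups}
The group $G$ is \emph{IN} if some compact neighborhood of $e$ is invariant under all conjugations. Abelian, compact, and discrete groups are IN. By a theorem of \citet{Iwasawa1951}, a connected IN group has a relatively compact commutator subgroup. Hence the $ax+b$ group, the simply connected Heisenberg group, $SL_2(\RR)$, and $\RR^d\rtimes SO(d)$ for $d\ge2$ are not IN.

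\section{Formal Deep Network over a Set of Hidden Maps}
We first define the network. We then introduce the geometric condition on the hidden maps and derive its analytic consequence.

\subsection{Network and Ridgelet Transform}
\begin{definition}
Let $S\subset G$ be a Borel set, $\mu$ a Borel measure on $S$, and $\psi\in L^2(X)$. Put
\begin{align}
\dnn_\psi[\gamma]:=\int_S\gamma(g)\,\psi\circ g\,\dd\mu(g),\qquad R_\psi[f](g):=\iprod{f,K_g\psi}.
\end{align}
The network is \emph{bounded} if $R_\psi:L^2(X)\to L^2(S,\mu)$ is bounded, in which case the weak integral $\dnn_\psi$ is its adjoint. The network is \emph{universal} if it is bounded and $\dnn_\psi$ maps $L^2(S,\mu)$ onto $L^2(X)$.
\end{definition}
The original network has $S=G$ and $\mu$ equal to Haar measure. The main new case is the semigroup $S$ of all finite compositions of some given layers.

For a finite tuple $\Gamma=(g_1,\dots,g_n)$, we write
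\begin{align*}
D_{\psi,\Gamma}:\FF^n\to\calH,\qquad D_{\psi,\Gamma}\gamma:=\sum_{j=1}^n\gamma_jK_{g_j}\psi
\end{align*}
for the corresponding finite network. Its adjoint is the ridgelet transform sampled on $\Gamma$.

\subsection{Sensitive Sets}
\begin{definition}[Sensitivity]
A set $S\subset G$ is \emph{sensitive} if, for every neighborhood $U$ of $e$, every compact $C\subset G$, and every $N$, there are $g_1,\dots,g_N\in S$ with
\begin{align}
g_i^{-1}g_j\in U\quad\text{and}\quad g_jg_i^{-1}\notin C\qquad(i\ne j).\label{eq:sens}
\end{align}
\end{definition}
That is, $g_j$ is obtained from $g_i$ by a small change of the input, and this amounts to a large change of the output. For example, the semigroup generated by $x\mapsto2x$ and $x\mapsto2x+1$ is sensitive in the $ax+b$ group: take $g_j(x)=2^nx+jr$ with a large integer $r$ and $2^n\gg Nr$.

\begin{lemma}\label{lem:cover}
Suppose $S$ is not sensitive. For every compact $A\subset G$ and every neighborhood $W$ of $e$, there is $M$ such that each set $S\cap hA$ $(h\in G)$ is covered by $M$ right translates of $W$.
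\end{lemma}
\begin{proof}
Take $U,C,N$ for which \eqref{eq:sens} has no solution in $S$. Enlarging $C$, we may assume $e\in C=C^{-1}$. Let $V$ be a neighborhood of $e$ with $V^{-1}V\subset U$. A maximal subset of $S\cap hV$ whose distinct elements satisfy $g'g^{-1}\notin C$ has fewer than $N$ elements, and the corresponding sets $Cg$ cover $S\cap hV$. Now cover $A$ by finitely many left translates of $V$, and $C$ by finitely many right translates of $W$.
\end{proof}

\begin{lemma}\label{lem:in}
The set $S=G$ is sensitive if and only if $G$ is not IN. In that case there are $h_m\in G$ such that $h_mwh_m^{-1}\to\infty$ for almost every $w\in G$.
\end{lemma}
\begin{proof}
If $V$ is a compact invariant neighborhood, then $g_i^{-1}g_j\in V$ implies $g_jg_i^{-1}\in V$. So $G$ is not sensitive.

Conversely, suppose $G$ is not sensitive, and let $V$ be a compact symmetric neighborhood of $e$. By Lemma~\ref{lem:cover}, each $hV$ is covered by $M$ right translates of $V$. Thus $|hV|\le M|V|$, so the modular function is bounded and $G$ is unimodular. For each $h$, some set $E=hVh^{-1}\cap Vy$ has $|E|\ge|V|/M$. Since $EE^{-1}\subset hV^2h^{-1}\cap V^2$, we obtain
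\begin{align*}
|hV^2h^{-1}\cap V^2|\ge|V|/M\qquad(h\in G).
\end{align*}
Hence the closed convex hull in $L^2(G)$ of the indicators of the sets $hV^2h^{-1}$ does not contain $0$. Its unique element $\Phi$ of least norm is conjugation invariant. The function $a(x)=\int_G\Phi(xy)\Phi(y)\,\dd y$ is continuous and conjugation invariant, vanishes at infinity, and has $a(e)>0$. So $\{a\ge a(e)/2\}$ is a compact invariant neighborhood. (This last step is classical; cf.\ \citealp{Mosak1971}.)

Finally, suppose $G$ is sensitive. Fix a compact neighborhood $U$ of $e$ and a compact set $C$, and solve \eqref{eq:sens} with $C^{-1}C$ in place of $C$. Put $h=g_1$, $u_j=h^{-1}g_j\in U$, and $E=C\cap h^{-1}Ch$. If $Eu_i$ meets $Eu_j$, then $g_jg_i^{-1}=hu_ju_i^{-1}h^{-1}\in C^{-1}C$, so $i=j$. Therefore $|E|\le|CU|/N$, and $N$ is arbitrary. Take increasing compact sets $C_m$ whose interiors cover $G$, and choose $h_m$ with $|C_m\cap h_m^{-1}C_mh_m|\le2^{-m}$. By the Borel--Cantelli lemma, almost every $w$ satisfies $h_mwh_m^{-1}\notin C_m$ for all large $m$.
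\end{proof}

\subsection{Storage and Retrieval}
The next definition isolates the mechanism of \citet{Oussa2026} in a form that needs no group.
\begin{definition}
A family $(K_g)_{g\in S}$ of linear isometries of $\calH$ has the \emph{retrieval property} if, for all $\psi,\phi\in\calH$, all $N$, and all $\eps>0$, there are $v\in\calH$ with $\|v\|\le\|\phi\|$ and $g_1,\dots,g_N\in S$ such that
\begin{align}
\|K_{g_j}v-\phi\|<\eps\quad\text{for all }j,\qquad|\iprod{K_{g_j}\psi,K_{g_i}\psi}|<\eps\quad\text{for }i\ne j.
\end{align}
\end{definition}

\begin{lemma}\label{lem:retrieval}
If $K$ is a mixing representation and $S$ is sensitive, then $(K_g)_{g\in S}$ has the retrieval property.
\end{lemma}
\begin{proof}
Solve \eqref{eq:sens} with $U=\{u:\|K_u\phi-\phi\|<\eps\}$ and $C=\{g:|\iprod{K_g\psi,\psi}|\ge\eps\}$, and put $v=K_{g_1}^{-1}\phi$. Then $K_{g_j}v=K_{g_1^{-1}g_j}\phi$ and $\iprod{K_{g_j}\psi,K_{g_i}\psi}=\iprod{K_{g_jg_i^{-1}}\psi,\psi}$.
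\end{proof}

Let $\one_N:=N^{-1/2}(1,\dots,1)\in\FF^N$, and let $\phi\one_N^*$ denote the operator $\gamma\mapsto\iprod{\gamma,\one_N}\phi$.
\begin{lemma}\label{lem:block}
Assume the retrieval property. Let $\psi,\phi\in\calH$, and let $F\subset\calH$ be a finite-dimensional subspace. There are vectors $\psi_N\to\psi$ and $N$-tuples $\Lambda_N$ in $S$ such that, as $N\to\infty$,
\begin{align}
D_{\psi_N,\Lambda_N}=\phi\one_N^*+W_N,\qquad\big\|W_N^*W_N-\|\psi\|^2I\big\|_2\to0,\qquad\|P_FW_N\|_2\to0.\label{eq:block}
\end{align}
\end{lemma}
\begin{proof}
Fix $N$. Apply the retrieval property with $L\ge N$ elements and $\eps=1/L$. The Gram matrix of the vectors $y_j=K_{g_j}\psi$ has norm at most $\|\psi\|^2+1$, so
$\sum_{j\le L}\|P_Fy_j\|^2\le(\|\psi\|^2+1)\dim F$.
Let $\Lambda_N$ consist of the $N$ elements with the smallest values of $\|P_Fy_j\|$. These values tend to $0$ as $L\to\infty$. Put $\psi_N=\psi+v/\sqrt N$, so that $\|\psi_N-\psi\|\le\|\phi\|/\sqrt N$. The columns of $W_N$ are $y_j+(K_{g_j}v-\phi)/\sqrt N$. Hence both Hilbert--Schmidt norms in \eqref{eq:block} are below $1/N$ once $L$ is large enough.
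\end{proof}

\section{Main Results}
\begin{theorem}[Reconstruction Formula]\label{thm:main}
Suppose $X$ is not discrete. For a Borel set $S\subset G$, the following are equivalent.
\begin{enumerate}
\item[(1)] $S$ is sensitive.
\item[(2)] The network is universal for some $\psi\in L^2(X)$ and some measure $\mu$ on $S$.
\item[(3)] For every nonzero closed invariant subspace $\calH\subset L^2(X)$ and generic $\psi$ in the open unit ball of $\calH$, there is a countable set $\Gamma\subset S$ such that, with counting measure on $\Gamma$,
\begin{align}
\dnn_\psi[R_\psi[f]]=\sum_{g\in\Gamma}R_\psi[f](g)\,\psi\circ g=f\qquad\text{for all }f\in\calH.\label{eq:reconst}
\end{align}
\end{enumerate}
If $S$ is open, they are also equivalent to the following.
\begin{enumerate}
\item[(4)] There are $\psi\in L^2(X)$ and $\Gamma\subset S$ such that $(\psi\circ g)_{g\in\Gamma}$ is an orthonormal basis of $L^2(X)$.
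\end{enumerate}
If $S$ is open and sensitive and $G$ is a connected Lie group, then (4) holds with any nonzero closed invariant subspace in place of $L^2(X)$.
\end{theorem}
Thus, if any output layer and any measure make the network universal, then the ridgelet transform solves the DNN equation exactly for a generic output layer. The pair $(\psi,\Gamma)$ does not depend on $f$. In case (4) we also have $R_\psi[\dnn_\psi[\gamma]]=\gamma$, so $R_\psi[f]$ is the \emph{only} solution in $\ell^2(\Gamma)$.

\begin{corollary}\label{cor:group}
The space $L^2(X)$ has a frame of the form $(\psi\circ g)_{g\in\Gamma}$ with $\Gamma\subset G$ if and only if $X$ is discrete or $G$ is not IN. In that case it has an orthonormal basis of this form.
\end{corollary}
\begin{proof}
For discrete $X$, the normalized indicators of points form such a basis. Otherwise, apply Theorem~\ref{thm:main} with $S=G$ and Lemma~\ref{lem:in}.
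\end{proof}
The case $X=G$ classifies the groups with frames of translates. As another example, for $d\ge2$ the space $L^2(\RR^d)$ has an orthonormal basis consisting of rigid motions of one function, although translates of one function never form a frame for it \citep{CDH1999}.

Both (3) and (4) imply (2), by taking counting measure. We prove the other implications in the next three subsections.

\subsection{Necessity of Sensitivity}
We use a local trace estimate, in the spirit of the nonexistence proofs of \citet{CDH1999} and \citet{FuhrOussa2022}.

\begin{proof}[Proof of $(2)\Rightarrow(1)$]
A bounded operator is onto exactly when its adjoint is bounded below. So $\psi\neq0$, and there are $a,b>0$ with
\begin{align*}
a\|f\|^2\le\int_S|\iprod{f,K_g\psi}|^2\dd\mu(g)\le b\|f\|^2\qquad(f\in L^2(X)).
\end{align*}
Extend $\mu$ to $G$ by zero, and put $W=\{w:|\iprod{\psi,K_w\psi}|>\|\psi\|^2/2\}$. Since $\iprod{K_g\psi,K_{wg}\psi}=\iprod{\psi,K_w\psi}$, the upper bound with $f=K_g\psi$ gives $\mu(Wg)\le4b/\|\psi\|^2$ for all $g\in G$. In particular, $\mu$ is $\sigma$-finite.

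Let $Q\subset X$ be a compact neighborhood of $o$. The set $A=\{g:g^{-1}(o)\in Q\}$ is compact. If $S$ is not sensitive, Lemma~\ref{lem:cover} yields
\begin{align}
\kappa:=\sup_{h\in G}\mu(hA)<\infty.\label{eq:kappa}
\end{align}
For $y=h(o)$ we have $\{g:g^{-1}(y)\in Q\}=hA$. Summing the lower bound over an orthonormal basis of $L^2(Q)$ and using Tonelli's theorem, we get
\begin{align*}
a\dim L^2(Q)\le\int_S\int_Q|\psi(g(x))|^2\dd x\,\dd\mu(g)
=\int_X|\psi(y)|^2\,\mu\{g:g^{-1}(y)\in Q\}\,\dd y\le\kappa\|\psi\|^2.
\end{align*}
But $X$ has no isolated points, so $Q$ contains infinitely many disjoint nonempty open sets. Thus $\dim L^2(Q)=\infty$, a contradiction.
\end{proof}

\begin{remark}\label{rem:haar}
The Haar measure of a unimodular group satisfies \eqref{eq:kappa}. For such groups, universality on a nondiscrete $X$ therefore forces us to change the measure. For $X=G$ this obstruction is known \citep{Fuhr2002}.
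\end{remark}

\subsection{Exact Reconstruction}
By Lemma~\ref{lem:retrieval}, the implication $(1)\Rightarrow(3)$ is a special case of the following theorem.

\begin{theorem}\label{thm:parseval}
Let $(K_g)_{g\in S}$ be any family of isometries of $\calH$ with the retrieval property. For generic $\psi$ in the open unit ball, there is a countable set $\Gamma\subset S$ such that $(K_g\psi)_{g\in\Gamma}$ is a Parseval frame for $\calH$.
\end{theorem}
The idea is to stay strictly below the identity operator and to store a part of the \emph{current defect} at each stage. The interference created at one stage is then accounted for at later stages.

\begin{proof}
The isometries of $\calH$ form a separable metrizable space in the strong operator topology, and the retrieval property passes to strongly dense subfamilies. So we may assume that $S$ is countable. Put $\Omega=\{\psi:0<\|\psi\|<1\}$. In this proof all tuples have distinct entries, and $E_{\psi,\Gamma}:=I-D_{\psi,\Gamma}D_{\psi,\Gamma}^*$.

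\emph{Step 1.} Let $\psi\in\Omega$, $\|D_{\psi,\Gamma}\|<1$, $f\ne0$, and $\eps>0$. We claim that there are $\psi'\in\Omega$ arbitrarily close to $\psi$ and a finite extension $\Gamma'$ of $\Gamma$ with
\begin{align}
\|D_{\psi',\Gamma'}\|<1\quad\text{and}\quad\iprod{E_{\psi',\Gamma'}f,f}<\eps.\label{eq:defect}
\end{align}
The operator $E=E_{\psi,\Gamma}$ is positive and invertible. It preserves $F=\ran D_{\psi,\Gamma}+\FF f$ and is the identity on $F^\perp$. Put
\begin{align*}
\theta=\frac{1-\|\psi\|^2}{2},\qquad\phi=\sqrt{\frac{\theta}{\iprod{Ef,f}}}\;Ef\in F.
\end{align*}
Then $\iprod{E^{-1}\phi,\phi}=\theta$ and $|\iprod{f,\phi}|^2=\theta\iprod{Ef,f}$. Apply Lemma~\ref{lem:block}, put $B_N=D_{\psi_N,\Lambda_N}$, and let $\Gamma_N$ be $\Gamma$ followed by $\Lambda_N$.

For large $N$ the entries of $\Gamma_N$ are distinct. Indeed, by \eqref{eq:block} the columns of $B_N$ are distinct and their projections onto $F$ tend to $0$ uniformly, while $K_g\psi_N\to K_g\psi\in F\setminus\{0\}$ for $g$ in $\Gamma$.

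Since $E^{-1}\phi\in F$ and $E^{-1}-I=P_F(E^{-1}-I)P_F$, formula \eqref{eq:block} gives
\begin{align*}
B_N^*E^{-1}B_N=\theta\one_N\one_N^*+\|\psi\|^2I+o(1)
\end{align*}
in operator norm. Thus $\|E^{-1/2}B_N\|^2\to\theta+\|\psi\|^2=1-\theta$, and $B_NB_N^*\le(1-\theta/2)E$ for large $N$. Also $E_{\psi_N,\Gamma}\to E$ in norm. Therefore
\begin{align*}
E_{\psi_N,\Gamma_N}=E_{\psi_N,\Gamma}-B_NB_N^*\ge\tfrac\theta2E-o(1)I
\end{align*}
is positive and invertible for large $N$, which means $\|D_{\psi_N,\Gamma_N}\|<1$. Moreover $\|B_N^*f\|\to|\iprod{f,\phi}|$, so
\begin{align*}
\iprod{E_{\psi_N,\Gamma_N}f,f}\to(1-\theta)\iprod{Ef,f}.
\end{align*}
We can repeat this construction inside an arbitrarily small ball around $\psi$, on which $\theta$ is bounded away from $0$. Finitely many repetitions give \eqref{eq:defect}.

\emph{Step 2.} Let $\Gamma$ be a finite tuple, $f$ a member of a countable dense subset of $\calH\setminus\{0\}$, and $\eps>0$ rational. Let $O(\Gamma,f,\eps)$ be the set of $\psi'\in\Omega$ such that either $\|D_{\psi',\Gamma}\|>1$, or \eqref{eq:defect} holds for some finite extension $\Gamma'$ of $\Gamma$. This set is open. It is dense by Step~1, because a vector with $\|D_{\psi,\Gamma}\|=1$ can first be scaled down slightly. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$.

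Fix $\psi$ in the intersection. Starting from the empty tuple, extend successively so as to meet \eqref{eq:defect} for every pair $(f,\eps)$, and let $\Gamma$ be the union of the tuples. Then $\sum_{g\in\Gamma}|\iprod{f,K_g\psi}|^2\le\|f\|^2$ for all $f$. Equality holds on a dense set, and hence everywhere.
\end{proof}

\begin{remark}
\citet[Theorem~3.6]{Oussa2026} assumes, among other things, a continuous homomorphism $p$ from a nondiscrete group into $G$ and a sequence $h_m$ with $\pi(h_mp(a)h_m^{-1})\to0$ weakly for all $a\ne e$ near $e$. This implies the retrieval property: use the operators $\pi(p(a_j)h_m^{-1})$ with distinct $a_j$ near $e$, and $v=\pi(h_m)\phi$. So his frame bounds $(1\pm\eps)^2$ can always be replaced by $1$.
\end{remark}

\subsection{Orthonormal Bases}
A Parseval frame of vectors with norm less than $1$ is redundant. The next theorem removes the redundancy.

\begin{theorem}\label{thm:onb}
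Let $K$ be a representation of $G$ on $\calH$, and let $S\subset G$ be an open set such that $(K_g)_{g\in S}$ has the retrieval property. Suppose there are unit vectors $\xi_m$ whose coefficients $\omega_m(w)=\iprod{K_w\xi_m,\xi_m}$ satisfy:
\begin{enumerate}
\item[(a)] $\omega_m(w)\to0$ for almost every $w\in G$;
\item[(b)] either $\omega_m(w^2)\to0$ for almost every $w$, or $\FF=\RR$ and all $\omega_m$ are nonnegative.
\end{enumerate}
Then $(K_g\psi)_{g\in\Gamma}$ is an orthonormal basis of $\calH$ for some $\psi\in\calH$ and $\Gamma\subset S$.
\end{theorem}

We work under these hypotheses in the next two lemmas, and measure the failure of orthogonality by
\begin{align*}
\eta(\psi,\Gamma):=\Big(\sum_{i\ne j}|\iprod{K_{g_j}\psi,K_{g_i}\psi}|^2\Big)^{1/2}.
\end{align*}
For a unit vector $\psi$ this equals $\|D_{\psi,\Gamma}^*D_{\psi,\Gamma}-I\|_2$. The first lemma enlarges the span at a small cost in $\eta$. The second reduces $\eta$ at a cost that does not depend on the length of $\Gamma$.

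\begin{lemma}[Extension]\label{lem:extend}
Given a unit vector $\psi$, a finite tuple $\Gamma$ in $S$, $f\in\calH$, and $\eps>0$, there are a unit vector $\psi'$ and a finite extension $\Gamma'$ of $\Gamma$ in $S$ with
\begin{align*}
\|\psi'-\psi\|<\eps,\qquad\eta(\psi',\Gamma')<\eta(\psi,\Gamma)+\eps,\qquad\dist(f,\ran D_{\psi',\Gamma'})<\eps.
\end{align*}
\end{lemma}
\begin{proof}
Fix $t>0$ and put $A=D_{\psi,\Gamma}$. Write $f=A\gamma+\rho$ with $\rho\perp\ran A$. If $\rho=0$, no extension is needed. Otherwise apply Lemma~\ref{lem:block} with $\phi=\sqrt t\,\rho/\|\rho\|$ and $F=\ran A+\FF f$. Put $A_N=D_{\psi_N,\Gamma}$ and $B_N=D_{\psi_N,\Lambda_N}$, and let $\Gamma_N$ be $\Gamma$ followed by $\Lambda_N$.

The operators $B_N$ are uniformly bounded, $\|A_N-A\|_2\to0$, and $A^*\phi=0$. Hence \eqref{eq:block} gives
\begin{align*}
\|A_N^*B_N\|_2\to0,\qquad\|B_N^*B_N-I-t\one_N\one_N^*\|_2\to0.
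\end{align*}
It follows that $\limsup_N\eta(\psi_N,\Gamma_N)^2\le\eta(\psi,\Gamma)^2+t^2$. With $\beta=\|\rho\|\sqrt t/(1+t)$ we also have
\begin{align*}
\|f-A_N\gamma-\beta B_N\one_N\|^2\to\|\rho-\beta\phi\|^2+\beta^2=\frac{\|\rho\|^2}{1+t}.
\end{align*}
Normalizing $\psi_N$ changes neither the range of the network nor the asymptotic bound on $\eta$.

Repeat this $M$ times, stopping early if the distance becomes zero. Up to errors as small as we wish, $\psi$ is unchanged, $\eta^2$ grows by at most $Mt^2$, and the squared distance is at most $(1+t)^{-M}\|f\|^2$. Take $t=M^{-2/3}$ with $M$ large.
\end{proof}

\begin{lemma}[Correction]\label{lem:correct}
For every $n$ and almost every $\Gamma\in G^n$, the following holds. If $\psi$ is a unit vector with $\eta:=\eta(\psi,\Gamma)<1/13$, then for every $\eps>0$ there is a unit vector $\psi'$ with
\begin{align*}
\eta(\psi',\Gamma)<\eps\quad\text{and}\quad\|\psi'-\psi\|\le\|D_{\psi',\Gamma}-D_{\psi,\Gamma}\|\le8\sqrt\eta.
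\end{align*}
\end{lemma}
The proof shows that a joint essential numerical range contains a ball of fixed radius. The convexity of such ranges is known \citep{LiPoon2009}, and \citet{MullerTomilov2018} used them to construct orthogonal pieces of orbits of a single operator. Our moment estimate is modeled on the classical ones for lacunary series.

\begin{proof}
\emph{Step 1: the choice of $\Gamma$.} The sequence $\xi_m$ is weakly null. To see this, let $T_V=|V|^{-1}\int_VK_w\,\dd w$ for a compact neighborhood $V$ of $e$. By (a) and dominated convergence, $\|T_V\xi_m\|\to0$. So $\iprod{\xi_m,T_V^*f}\to0$, and $T_V^*f\to f$ as $V$ shrinks.

For $i\ne j$ put $T_{ij}=K_{g_i}^*K_{g_j}=K_{g_jg_i^{-1}}$. Consider a product $T$ of at most three such operators in which some index $i$ occurs exactly once. Then $T=K_w$ with $w=ag_i^{\pm1}b$, where $a$ and $b$ do not involve $g_i$. By (a) and Fubini's theorem, for almost every $\Gamma$,
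\begin{align}
\iprod{T\xi_m,\xi_m}\to0\quad\text{for all such products }T.\label{eq:single}
\end{align}
Under the first alternative of (b), almost every $\Gamma$ also satisfies $\iprod{T_{ij}^2\xi_m,\xi_m}\to0$ for all $i\ne j$. Fix such a tuple.

\emph{Step 2: attainable Gram matrices.} Write $\Gram(v)=D_{v,\Gamma}^*D_{v,\Gamma}$, whose off-diagonal entries are $\iprod{T_{ij}v,v}$. Let $\calW$ be the set of all limits of $\Gram(v_m)-I$ along weakly null sequences of unit vectors $v_m$. It lies in the real Euclidean space of self-adjoint matrices over $\FF$ with zero diagonal. It is bounded, and it is closed by a diagonal argument. It is also convex. Indeed, given two such sequences $v_m$ and $v_m'$, pass to a subsequence of the second so that $\iprod{K_{g_i}v_m,K_{g_j}v_m'}\to0$ for all $i,j$, and normalize $\sqrt\lambda\,v_m+\sqrt{1-\lambda}\,v_m'$.

We claim that $\calW$ contains the closed ball of radius $1/13$ about $0$. Let $c$ be a matrix in this space with $\|c\|_2=1$, and put $Y=\sum_{i\ne j}\overline{c_{ij}}\,T_{ij}$. Then $Y$ is self-adjoint, and $\iprod{Yv,v}$ is the Hilbert--Schmidt inner product of $\Gram(v)-I$ with $c$. Along a subsequence, the limits $M_p=\lim_m\iprod{Y^p\xi_m,\xi_m}$ exist for $p=1,2,3$. By \eqref{eq:single}, a term in the expansion of $Y^p$ contributes only if each of its indices occurs at least twice.
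\begin{itemize}
\item For $p=1$ there is no such term, so $M_1=0$.
\item For $p=2$ the terms $T_{ij}T_{ji}=I$ contribute $\sum|c_{ij}|^2=1$. By (b), the terms $T_{ij}^2$ contribute a number in $[0,1]$. So $1\le M_2\le2$.
\item For $p=3$ the three unordered pairs of indices either form a triangle or all coincide. Let $\tilde c$ be the symmetric matrix $(|c_{ij}|)$. Counting orientations gives $|M_3|\le8\tr(\tilde c^{\,3})+4\sum|c_{ij}|^3\le12$.
\end{itemize}
The vectors $u_m=\xi_m+Y\xi_m/12$ are weakly null, and
\begin{align*}
\frac{\iprod{Yu_m,u_m}}{\|u_m\|^2}\to\frac{M_2/6+M_3/144}{1+M_2/144}\ge\frac{12}{146}>\frac1{13}.
\end{align*}
So the support function of $\calW$ exceeds $1/13$ in every unit direction. The claim follows from the separation theorem.

\emph{Step 3: the correction.} If $\eta=0$, take $\psi'=\psi$. Otherwise put $\delta=13\eta\in(0,1)$. By Step~2 there are weakly null unit vectors $v_m$ with
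\begin{align*}
\Gram(v_m)\to I-\frac{1-\delta}{\delta}\big(\Gram(\psi)-I\big).
\end{align*}
Put $\psi_m=\sqrt{1-\delta}\,\psi+\sqrt\delta\,v_m$. The cross terms vanish in the limit, so $\Gram(\psi_m)\to I$. In particular $\|\psi_m\|\to1$. Both $\|D_{\psi,\Gamma}\|^2$ and $\lim_m\|D_{v_m,\Gamma}\|^2$ are at most $14/13$, so
\begin{align*}
\limsup_m\|D_{\psi_m,\Gamma}-D_{\psi,\Gamma}\|\le(\delta+\sqrt\delta)\sqrt{14/13}\le2\sqrt{14\eta}<8\sqrt\eta.
\end{align*}
Take $\psi'=\psi_m/\|\psi_m\|$ with $m$ large. Each column of $D_{\psi',\Gamma}-D_{\psi,\Gamma}$ has norm $\|\psi'-\psi\|$, which gives the remaining inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onb}]
Fix a complete compatible metric on $S$, which exists because $S$ is open in a Polish space. Let $(f_k)$ be a sequence of unit vectors every tail of which is dense in the unit sphere. We construct unit vectors $\psi_k$ and tuples $\Gamma_k$ in $S$, of nondecreasing lengths $n_k$, such that
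\begin{align*}
\eta(\psi_k,\Gamma_k)<\eps_k^2,\qquad\text{where }\eps_k:=2^{-k-4}/\sqrt{n_k}.
\end{align*}
Start with any unit vector $\psi_1$ and any tuple $\Gamma_1$ of length one.

Given $(\psi_k,\Gamma_k)$, Lemma~\ref{lem:extend} provides a unit vector $\psi'$ and an extension $\Gamma'$ with
\begin{align*}
\|\psi'-\psi_k\|<\eps_k,\qquad\eta(\psi',\Gamma')<\eps_k^2,\qquad\dist(f_k,\ran D_{\psi',\Gamma'})<\eps_k.
\end{align*}
These conditions are open in the entries of $\Gamma'$. Since $S$ is open, they still hold for a nearby tuple $\Gamma_{k+1}$ in $S$ to which Lemma~\ref{lem:correct} applies. We choose it so that each entry $g$ moves by less than $2^{-k}$ and each vector $K_g\psi'$ moves by less than $\eps_k$. This fixes $n_{k+1}$ and $\eps_{k+1}$. Lemma~\ref{lem:correct} now gives a unit vector $\psi_{k+1}$ with
\begin{align*}
\eta(\psi_{k+1},\Gamma_{k+1})<\eps_{k+1}^2,\qquad\|D_{\psi_{k+1},\Gamma_{k+1}}-D_{\psi',\Gamma_{k+1}}\|\le8\eps_k.
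\end{align*}

Write $D_k=D_{\psi_k,\Gamma_k}$. Each of the first $n_k$ columns has moved by at most $10\eps_k$, so
\begin{align}
\big\|D_{k+1}|_{\FF^{n_k}}-D_k\big\|\le10\sqrt{n_k}\,\eps_k\le2^{-k}.\label{eq:tele}
\end{align}
The Gram matrix of $D_{\psi',\Gamma_{k+1}}$ is at least $I/4$. Hence the projection of $f_k$ onto its range has a coefficient vector $\gamma_k$ with $\|\gamma_k\|\le2$, and
\begin{align}
\|f_k-D_{k+1}\gamma_k\|\le17\eps_k\le2^{1-k}.\label{eq:span}
\end{align}

Since $\|\psi_{k+1}-\psi_k\|\le9\eps_k$, the vectors $\psi_k$ converge to a unit vector $\psi$. For each $j$, the $j$th entry of $\Gamma_k$ converges to some $g_j\in S$. By strong continuity the $j$th column of $D_k$ converges to $K_{g_j}\psi$. These limits are orthonormal because $\eta(\psi_k,\Gamma_k)\to0$. By \eqref{eq:tele} and \eqref{eq:span}, their span is within distance $2^{2-k}$ of $f_k$ for every $k$. So they form a basis.
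\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $S$ be open and sensitive. The retrieval property holds by Lemma~\ref{lem:retrieval}. The set $G$ is also sensitive, so Lemma~\ref{lem:in} supplies a sequence $h_m$. For a unit vector $\xi$ put $\xi_m=K_{h_m}\xi$. Then $\omega_m(w)=\iprod{K_{h_mwh_m^{-1}}\xi,\xi}$, and (a) follows from mixing.

To prove (4), take $\calH=L^2(X;\RR)$ and $\xi\ge0$. Then $\omega_m\ge0$, so Theorem~\ref{thm:onb} applies. An orthonormal basis of $L^2(X;\RR)$ is also one of $L^2(X)$.

If $G$ is a connected Lie group, the map $w\mapsto w^2$ is real analytic and has invertible differential at $e$. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. Thus (a) implies (b), and Theorem~\ref{thm:onb} applies to any nonzero closed invariant subspace, with $\xi$ chosen in it.
\end{proof}

\subsection{Two Further Applications}
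First, we leave locally compact groups altogether. Let $\mathcal S$ be the semigroup of continuous piecewise linear maps $[0,1]\to[0,1]$ that preserve Lebesgue measure. Each element is a finite ReLU network, and only $x$ and $1-x$ are invertible. Here every output layer works, after centering and scaling, unless it is constant.

\begin{corollary}\label{cor:relu}
For every real $\psi\in L^2[0,1]$ with mean zero and $0<\|\psi\|<1$, there is a countable set $\Gamma\subset\mathcal S$ such that $f=\sum_{g\in\Gamma}\iprod{f,\psi\circ g}\,\psi\circ g$ for all $f\in L^2[0,1]$ with mean zero.
\end{corollary}
\begin{proof}
It suffices to work in the real space $\calH$ of mean-zero functions, on which each $K_g$ is an isometry. We prove \eqref{eq:block} with $\psi_N=\psi$. Step~1 in the proof of Theorem~\ref{thm:parseval} then never moves $\psi$, so the last paragraph of that proof applies to this $\psi$.

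Choose a step function $\rho\in\calH$ with $\iprod{\psi,\rho}=1$. Given $\phi\in\calH$, choose step functions $\phi_N\to\phi$ in $\calH$ with $\|\phi_N\|_\infty\|\rho\|_\infty<\sqrt N$. Fix $N$, and partition $[0,1]$ into intervals $J_i$ on which $\phi_N/\sqrt N$ takes constant values $a_i$. The functions $p_i=1+a_i\rho$ are positive probability densities with $\sum_i\operatorname{length}(J_i)\,p_i=1$. Let $q_i$ be the inverse of the distribution function of $p_i$, which is piecewise linear. On $J_i$ put $g_m=q_i\circ z_{i,m}$, where $z_{i,m}:J_i\to[0,1]$ is the sawtooth with $m$ equal teeth of height one that vanishes at both endpoints. Then $g_m\in\mathcal S$.

On $J_i$, the function $\psi\circ g_m$ consists of $m$ rescaled copies of one function, whose mean is $\int\psi p_i=a_i$. Hence $y_m=\psi\circ g_m-\phi_N/\sqrt N$ is weakly null, and $\|y_m\|^2\to\|\psi\|^2-\|\phi_N\|^2/N$. Choosing $N$ terms successively far out, we obtain the columns of an operator $W_N'$ with
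\begin{align*}
\big\|W_N'^*W_N'-\|\psi\|^2I\big\|_2\le\frac{\|\phi_N\|^2}{\sqrt N}+\frac1N,\qquad\|P_FW_N'\|_2\le\frac1N.
\end{align*}
Then \eqref{eq:block} holds with $W_N=W_N'+(\phi_N-\phi)\one_N^*$.
\end{proof}

Second, we obtain bases for the three families in \citet[Theorems~1.2--1.4]{Oussa2026}.

\begin{corollary}\label{cor:irrep}
Let $G$ be an exponential solvable Lie group, a connected semisimple Lie group with finite center, or $SL_d$ over a local field. Every infinite-dimensional irreducible unitary representation of $G$ has an orthonormal basis contained in a single orbit.
\end{corollary}
\begin{proof}
It suffices to find $h_m$ such that $K_{h_mwh_m^{-1}}$ and $K_{h_mw^2h_m^{-1}}$ tend weakly to $0$ for all $w$ outside a null set $Z$. Indeed, (a) and (b) then hold with $\xi_m=K_{h_m}\xi$. The retrieval property for $S=G$ holds with $g_j=h_mu_j$ and $v=K_{h_m}^{-1}\phi$, where the $u_j$ are near $e$, $u_ju_i^{-1}\notin Z$ for $i\ne j$, and $m$ is large.

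In the two Lie cases, let $\bar G$ be the quotient of $G$ by the subgroup that acts by scalars. The moduli of the matrix coefficients vanish at infinity on $\bar G$. For exponential groups this is due to Bekka and Ludwig, and $\bar G$ is again exponential; see \citet[Theorem~2.7 and Corollary~2.8]{Oussa2026}. For semisimple groups it is the theorem of \citet{HoweMoore1979}, applied to the noncompact simple factors that act nontrivially. By irreducibility, none of these factors has a nonzero fixed vector.

If $\bar G$ is exponential and abelian, the basis is already given by \citet[Theorem~1.2]{Oussa2026}. Otherwise $\bar G$ is nonabelian without nontrivial compact subgroups, or it is noncompact and semisimple. By Iwasawa's theorem it is not IN. Apply Lemma~\ref{lem:in} to $\bar G$ and lift the sequence to $G$. This sequence works, because both the quotient map and the squaring map pull null sets back to null sets.

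For $SL_d$, the representation is mixing by the Howe--Moore theorem. Take $h_m=\operatorname{diag}(t^m,t^{-m},1,\dots,1)$, where $t$ has absolute value greater than $1$. Conjugation by $h_m$ multiplies the $(1,2)$ entry by $t^{2m}$. The $(1,2)$ entries of $w$ and $w^2$ are nonzero polynomial functions on $SL_d$, so they vanish only on a null set.
\end{proof}

\section{Discussion}
We showed that, on a nondiscrete homogeneous space, a set of hidden maps supports a universal formal deep network exactly when it is sensitive. The solution operator is still the ridgelet transform of \citet{Sonoda2023}. It now inverts the network on all of $L^2(X)$, and on both sides when the set is open. For a semigroup generated by finitely many layers, sensitivity requires compositions of unbounded length, so depth has a definite role in the criterion.

Our formula uses counting measure in place of Haar measure, a change that Remark~\ref{rem:haar} shows to be unavoidable in general. The original theorem continues to apply to irreducible subspaces for IN groups, where no network is universal on a nondiscrete $X$. Although the weights $R_\psi[f]$ are explicit, $\psi$ and $\Gamma$ come from an induction, and we obtain neither smoothness of $\psi$ nor a rate of approximation in terms of depth. We also do not know whether statement (4) holds for every sensitive set. Openness enters our proof when the hidden maps are moved into general position for Lemma~\ref{lem:correct}.

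\end{document}
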